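# What a Deterministic Simulator Must Remember: Tight State Bounds for Bounded-Error Probabilistic and Quantum Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

How many deterministic states does it take to replace an $n$-state automaton that errs with bounded probability? If all acceptance probabilities stay $\gamma$ away from the cut-point, Rabin's 1963 argument gives $(1/\gamma)^{O(n)}$ states for probabilistic automata and $(1/\gamma)^{O(n^2)}$ for quantum automata with mixed states. We prove that both bounds are tight up to the constant in the exponent, over a *binary* alphabet, for all large $n$ and all $\gamma\le\gamma_0<1/4$. In particular, the largest advantage of bounded-error quantum automata over deterministic ones is $2^{\Theta(n^2)}$. This settles the deterministic case of a question of Ambainis and Yakaryılmaz. Our probabilistic automata are also explicit, whereas Freivalds's exponential separation is non-constructive. The proofs treat a cut-point as a threshold bet, and construct many histories that no successful bettor can alias.

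## 1 Introduction

What must a deterministic machine remember in order to make the same decisions as a small probabilistic or quantum one?

Rabin (1963) showed that finite memory suffices when the cut-point is isolated. His packing argument gives $(1/\gamma)^{O(D)}$ states, where $D$ is the linear dimension of the automaton's state space. For probabilistic automata $D=n$, and for quantum automata with mixed states $D=n^2$.

The argument does not show that so much memory is needed. In the probabilistic case, Freivalds (2008a) proved an exponential lower bound at constant $\gamma$, by a non-constructive method. In the quantum case, Ambainis and Yakaryılmaz (2021, §4.2) ask for the largest possible advantage over deterministic or probabilistic automata. They record a lower bound of $2^{\Omega(n\log n)}$ over an alphabet of size $2^{\Omega(n\log n)}$. They also note that a claimed four-letter version appears to be incomplete or incorrect.

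**Our contribution.** We show that the cost of determinization is $(1/\gamma)^{\Theta(D)}$ in both models, already with two letters (Theorem 3).

We start from two ideas in the selection theorems of Nayebi (2026). A memory that merges two histories calling for opposite large-margin bets must incur regret. Moreover, bets against a range of thresholds expose the magnitude of a predicted probability. An isolated cut-point is a threshold bet that always has a margin, so lower bounds reduce to designing rich families of bets.

| Family of bets | Alphabet | Memory states forced |
|---|---|---|
| Coordinate thresholds (§4, Thm. 1) | grows with $1/\gamma$ | $\Theta_n(\gamma^{-(D-1)})$ |
| Equality of streamed codewords (§5.2, Thm. 2) | binary | $2^{\Theta(D)}$ |
| Nested codewords, varying threshold (§5.3, Thm. 3) | binary | $(1/\gamma)^{\Theta(D)}$ |

Automata impose three constraints that an evaluator of agents does not face. **(i)** All bets must be generated by a fixed set of operations. We construct a recursive code that loads $\Omega(n^2)$ bits into dimension $n$ using five gates. **(ii)** The margin must hold on *every* word, including malformed ones. We make the input carry a certificate that very few states can check. **(iii)** The thresholds cannot be separate letters. We nest codewords at geometrically decreasing scales, so that each constant factor lost in the margin forces $\Omega(D)$ more bits of memory.

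The outcome can be summarized as follows:

> Two letters suffice to make a deterministic simulator store, up to a constant factor, as many bits as it takes to write down the whole state to precision $\gamma$.

## 2 Related Work

The form of Rabin's bound that we use is due to Paz (1971). Ambainis (1996) proved a lower bound of $\Omega(2^{n\log\log n/\log n})$ for probabilistic automata, which Freivalds (2008a) raised to $2^{\Omega(n)}$. For quantum automata with pure states, the cost is $2^{\Theta(n)}$ (Ambainis and Freivalds, 1998). The $2^{\Omega(n\log n)}$ bound for mixed states comes from Freivalds (2008b) and Freivalds, Ozols and Mančinska (2009).

The closest information-theoretic work concerns identification codes and fingerprints (Ahlswede and Dueck, 1989; Buhrman et al., 2001). Winter (2004) showed that $2^{\Omega(n^2)}$ messages can be identified using $n$-dimensional mixed states. Giving each of his states and tests its own letter yields a $2^{\Omega(n^2)}$ separation directly, but the alphabet is then as large as the lower bound. Our work lies in removing that alphabet, keeping isolation on all words, and obtaining the dependence on $\gamma$.

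Two recent papers treat neighboring questions. Zhao (2026) studies large fixed-margin Hankel submatrices indexed by words of bounded length. A margin on a submatrix constrains selected words, while isolation constrains them all. Chen and Wu (2026) determine the probabilistic simulation cost of quantum automata when no isolation is required.

We use several standard tools: polynomial fingerprints (Freivalds, 1977), probabilistic checking of computation histories (cf. Condon and Lipton, 1989), concatenated codes (Forney, 1966), and stochastic simulation of signed linear maps (Turakainen, 1969).

## 3 Notation and Constants

An $n$-state *quantum finite automaton* (QFA) has an initial density matrix on $\mathbb C^n$, a quantum channel for each letter, and a set of accepting basis states. A *probabilistic finite automaton* (PFA) is the special case with diagonal states and stochastic transitions. A pure initial state can be arranged with one extra state. Throughout,
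$$D:=n\ \text{ for PFAs},\qquad D:=n^2\ \text{ for QFAs},$$
and every statement involving $D$ is made for both models.

Let $f(w)$ be the acceptance probability of a word $w$. A cut-point $\lambda$ is *$\gamma$-isolated* if $|f(w)-\lambda|\ge\gamma$ for all $w$. Its language is $\{w:f(w)>\lambda\}$.

Let $\mathrm{Cost}(n,\gamma)$ be the largest number of states in the minimal deterministic automaton (DFA) of such a language, over all $n$-state automata on $\{0,1\}$. Define $\mathrm{Cost}^*(n,\gamma)$ in the same way for arbitrary finite alphabets. Both are nondecreasing in $n$ and nonincreasing in $\gamma$.

**Bets.** A bettor sees a history $h$ and retains a memory $M(h)$. Given a test word $v$, the bettor chooses, possibly at random, between a prize with probability $f(hv)$ and the same prize with probability $\lambda$. *Regret* is the shortfall from $\max\{f(hv),\lambda\}$. Two histories are *opposed* if some test puts them on opposite sides of $\lambda$.

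**Lemma 1 (Aliasing and packing).** *Let $\lambda$ be $\gamma$-isolated.*

*(a) If $h,h'$ are opposed and $M(h)=M(h')$, then some bet has regret at least $\gamma/2$. In particular, a DFA for the language sends opposed histories to different states.*

*(b) $\mathrm{Cost}(n,\gamma)\le\mathrm{Cost}^*(n,\gamma)\le\big(1+\frac1{2\gamma}\big)^{D-1}$.*

Part (a) is the argument of Nayebi (2026, Theorem 5), applied to a threshold bet. At zero regret it is the Myhill–Nerode principle. Part (b) is the Rabin–Paz argument. All proofs are in the Supplementary Material.

## 4 The exact exponent over unrestricted alphabets

When letters are free, each state on a grid can have its own preparation letter, and each threshold on each coordinate can have its own test letter. We use the midpoint thresholds of Nayebi (2026, Theorem 3).

**Theorem 1 (Coordinate thresholds force every dimension).** *For every $n\ge2$ there is $c_n>0$ such that, for all $\gamma\in(0,\frac12)$,*
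$$\mathrm{Cost}^*(n,\gamma)\ge c_n\gamma^{-(D-1)}.$$

Thus the exponent $D-1$ in Lemma 1 cannot be lowered for any $n$. This elementary construction needs an alphabet as large as the DFA, and it gives no growth in $n$ at a fixed margin. The next section removes both limitations.

## 5 Tight bounds over a binary alphabet

### 5.1 Setup and Notation

**Gate words.** A *gate alphabet* is a finite set of letters closed under formal inverses. Each letter denotes a unitary, and a word denotes the product of its unitaries in the order read. We write $\bar u$ for the word $u$ reversed, with every letter inverted.

**Definition 1 (Streamed code).** A *streamed code with overlap $\eta$* has a fixed gate alphabet. For each large $k$ it specifies a dimension $N=N_k$, a length $m=m_k$, unitaries on $\mathbb C^N$ for the gates, a nonzero diagonal projector $\Pi$, and gate words $z(i,b)$ for $1\le i\le m$ and $b\in\{0,1\}$. For $x\in\{0,1\}^m$ put
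$$u_x:=z(1,x_1)\cdots z(m,x_m),\qquad \Pi_x:=U_x\Pi U_x^\dagger,$$
where $U_x$ is the unitary of $u_x$. We require:

1. $\operatorname{tr}(\Pi_x\Pi_y)\le\eta\operatorname{tr}\Pi$ whenever $x\ne y$.
2. The word $z(i,b)$ has length $N^{O(1)}$, and a fixed Turing machine prints it from $(k,i,b)$ in $\operatorname{polylog}N$ work space.
3. $N_k<N_{k+1}\le4N_k$.

**Lemma 2 (Streamed codes exist).** *Let $\eta\in\{\frac12,\frac14,\frac18,\dots\}$. There are streamed codes with overlap $\eta$ such that*

*(a) $m=\Omega_\eta(N)$, and the gates are an $N$-cycle, its inverse and a transposition;*

*(b) $m=\Omega_\eta(N^2)$, and the gates are those three, one further unitary and its inverse.*

Part (b) is the main step. We join two encoded halves of a message by a Haar-random unitary, and recurse. Only $O(\log N)$ random unitaries are needed. Their dimensions grow geometrically, so they all fit on the diagonal of a single gate.

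**Certificates.** A streamed code controls only the intended gate words. To exclude all other words, we make the input spell out the computation that prints its gates.

**Lemma 3 (Checking the format).** *Fix a nondeterministic one-tape Turing machine that prints at most one output letter per step. There are a finite alphabet $\Sigma$ and a homomorphism $\mathrm{out}$, sending each letter of $\Sigma$ to at most one output letter, with the following property. For every initial configuration on $S\ge2$ cells and every $\zeta\in(0,1)$, there is $H\subseteq\Sigma^*$ such that:*

1. *$\mathrm{out}(H)$ is the set of outputs of the accepting runs that stay within those cells;*
2. *an explicit PFA with $(S/\zeta)^{O(1)}$ states accepts words in $H$ with probability $1$, and all other words with probability at most $\zeta$.*

### 5.2 Memory necessity at a fixed margin

**Equality-bet setup.** The history loads $x$ by applying $u_x$. The test applies $\bar u_y$ and asks whether the state lies in the range of $\Pi$. A fair coin at the start decides whether the automaton runs this experiment or checks the certificate. The two state counts therefore add.

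**Theorem 2 (Optimal separation at a fixed margin).** *For every $\gamma\in(0,\frac14)$ there is $c>0$ such that, for all large $n$,*
$$\mathrm{Cost}(n,\gamma)\ge2^{cD}.$$
*The witnessing PFAs can be constructed in time polynomial in $n$.*

For QFAs, this matches the $2^{O(n^2)}$ simulation of Ambainis and Yakaryılmaz (2021, Theorem 4.6).

### 5.3 Memory necessity at small margins

**Nested-bet setup.** We add a *push* operation, which shrinks the stored state and places a new codeword on top, and a *pop* operation, which is its inverse. These are affine similarities, so they update the squared norm of the state linearly. An automaton can track that norm, losing a constant factor of signal per push or pop. Lowering the cut-point then exposes deeper codewords.

**Theorem 3 (Tightness in both parameters).** *For every $\gamma_0\in(0,\frac14)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $0<\gamma\le\gamma_0$,*
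$$\Big(\frac1\gamma\Big)^{cD}\le\mathrm{Cost}(n,\gamma)\le\Big(1+\frac1{2\gamma}\Big)^{D-1}.$$
*For each $n$, a single automaton witnesses the lower bound for all $\gamma\le2^{-20}$, with only the cut-point changing. The witnessing PFAs can be constructed in time polynomial in $n$.*

No relation between $n$ and $\gamma$ is assumed. The worst-case memory is $\Theta(D\log(1/\gamma))$ bits across the whole range.

## 6 Further consequences: small error, nondeterminism, and irreversibility

An automaton has *error bound $\varepsilon$* if it accepts members with probability at least $1-\varepsilon$ and nonmembers with probability at most $\varepsilon$.

**Corollary 1 (Prescribed error).** *Over a binary alphabet, determinizing $n$-state automata with a fixed error bound $\varepsilon$ costs $2^{\Theta(D)}$ states if $\frac13<\varepsilon<\frac12$. It costs at least $2^{D/\operatorname{polylog}n}$ states if $0<\varepsilon\le\frac13$.*

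**Corollary 2 (Other kinds of memory).** *The lower bounds of Theorems 2 and 3 hold for nondeterministic automata. They also hold for the number of values of any memory $M(h)$ that supports regret below $\gamma/2$ on every bet.*

The certificate checker is irreversible. Some irreversibility is necessary for these bounds.

**Proposition 1 (Unitary automata stop at $n\log n$).** *Let $n\ge71$. Suppose every letter of an $n$-state QFA acts unitarily, the initial state is arbitrary, and the cut-point is $\gamma$-isolated. Then the language has a DFA with at most $(n+1)!\,(7/\gamma)^n$ states.*

## 7 Discussion

Packing gives a finite deterministic simulation, and betting shows that its size is necessary up to the constant in the exponent. The same parameter $D$ governs both models. The only difference between the two proofs is how many bits a streamed code can hold.

Three questions remain. Ambainis and Yakaryılmaz also ask for the largest advantage of QFAs over bounded-error *probabilistic* automata. We do not settle that case, because our languages rest on equality tests, which randomness makes cheap. For error bounds of at most $1/3$, Corollary 1 leaves a polylogarithmic gap in the exponent. Finally, the extra gate in Lemma 2(b) is chosen at random, and we do not know an explicit one.

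## References

- R. Ahlswede and G. Dueck. Identification via channels. *IEEE Trans. Inform. Theory* 35, 1989.
- A. Ambainis. The complexity of probabilistic versus deterministic finite automata. *ISAAC*, 1996.
- A. Ambainis and R. Freivalds. 1-way quantum finite automata: strengths, weaknesses and generalizations. *FOCS*, 1998.
- A. Ambainis and A. Yakaryılmaz. Automata and quantum computing. *Handbook of Automata Theory*, vol. 2, 2021. Numbering follows arXiv:1507.01988.
- J.-C. Birget. Intersection and union of regular languages and state complexity. *Inform. Process. Lett.* 43, 1992.
- H. Buhrman, R. Cleve, J. Watrous and R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.* 87, 2001.
- Z. Chen and J. Wu. The state cost of classical simulation of one-way general quantum finite automata. arXiv:2604.07058, 2026.
- M. J. Collins. On Jordan's theorem for complex linear groups. *J. Group Theory* 10, 2007.
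- A. Condon and R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
- G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
- R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.
- R. Freivalds. Non-constructive methods for finite probabilistic automata. *Int. J. Found. Comput. Sci.* 19, 2008a.
- R. Freivalds. Super-exponential size advantage of quantum finite automata with mixed states. *ISAAC*, 2008b.
- R. Freivalds, M. Ozols and L. Mančinska. Improved constructions of mixed state quantum automata. *Theoret. Comput. Sci.* 410, 2009.
- K. H. Hofmann and S. A. Morris. *The Structure of Compact Groups*, 3rd ed. De Gruyter, 2013.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- A. Nayebi. What capable agents must know: selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.
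- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- M. O. Rabin. Probabilistic automata. *Information and Control* 6, 1963.
- P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.
- A. Winter. Quantum and classical message identification via quantum channels. arXiv:quant-ph/0401060, 2004.
- Y. Zhao. Hankel submatrices with bounded word length: dimension tradeoffs in probabilistic and quantum automata. arXiv:2610.21797, 2026.

# Supplementary Material

## A Proof of Lemma 1

**(a)** Suppose $f(hv)\ge\lambda+\gamma$ and $f(h'v)\le\lambda-\gamma$. The bettor backs the automaton with the same probability $p$ at both histories. The two regrets are at least $(1-p)\gamma$ and $p\gamma$, so one of them is at least $\gamma/2$. The state of a DFA for the language is a memory that supports zero regret.

**(b)** The size of the minimal DFA is the largest number of pairwise opposed histories. Let $\rho_1,\rho_2,\dots$ be the states reached by such histories. Let $\mathcal S$ be the set of all states, which is convex and has dimension $D-1$.

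We claim that the sets $\rho_i+2\gamma\mathcal S$ have disjoint relative interiors. Otherwise $\rho_i-\rho_j=2\gamma(\sigma'-\sigma)$ for some $i\neq j$ and full-rank states $\sigma,\sigma'$. A test separating the two histories gives an operator $0\le E\le I$ with $|\operatorname{tr}E(\rho_i-\rho_j)|\ge2\gamma$. Hence $|\operatorname{tr}E\sigma'-\operatorname{tr}E\sigma|\ge1$, so one of these two traces is zero. Full rank then forces $E=0$, a contradiction.

All the sets lie in $(1+2\gamma)\mathcal S$. Comparing volumes bounds their number by $((1+2\gamma)/2\gamma)^{D-1}$. ∎

## B Proof of Theorem 1

**1. A grid of states.** Choose operators $0\le E_i\le I$ for $1\le i<D$, with $E_1=|1\rangle\langle1|$. Choose them so that, together with $I$, they form a basis of the Hermitian matrices (for PFAs, of the real diagonal matrices). The coordinates $s_i(\rho):=\operatorname{tr}E_i\rho$ identify $\mathcal S$ with a convex body in $[0,1]^{D-1}$. Put
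$$\omega:=\tfrac12\big(|1\rangle\langle1|+|2\rangle\langle2|\big),\qquad Z:=|1\rangle\langle1|-|2\rangle\langle2|.$$

The body has an interior point that differs from $\omega$ in every coordinate. So, for some $\epsilon\in(0,1]$ depending only on $n$, it contains a cube $\prod_i[a_i,a_i+\epsilon]$ whose $i$th side is at distance at least $\epsilon$ from $s_i(\omega)$.

For an integer $K\ge1$, the *grid states* are those with coordinates $a_i+\epsilon k_i/K$, where $k_i\in\{0,\dots,K\}$. The thresholds are $\beta_{ik}:=a_i+\epsilon(k-\frac12)/K$ for $1\le k\le K$.

**2. The automaton.** It starts at a grid state, accepts in state $1$, and has cut-point $\frac12$. For each grid state there is a letter that prepares it. For each pair $(i,k)$ there is a test letter acting as
$$\rho\mapsto\omega+\tfrac\epsilon2\big(s_i(\rho)-\beta_{ik}\big)Z.$$
This is a channel: it measures the effect $\frac12I+\frac\epsilon2(E_i-\beta_{ik}I)$ and prepares state $1$ or $2$ according to the outcome.

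**3. Isolation.** Every reachable state is either a grid state or within $\epsilon/2$ of $\omega$ in every coordinate. In both cases $|s_i(\rho)-\beta_{ik}|\ge\epsilon/(2K)$ for all $i,k$. Thus $|f(w)-\frac12|\ge\epsilon^2/(4K)$ whenever $w$ ends in a test letter. Any other word ends at a grid state, where $|f(w)-\frac12|=|s_1(\rho)-s_1(\omega)|\ge\epsilon$.

**4. Counting.** Some threshold separates any two grid states, so the $(K+1)^{D-1}$ preparation letters are pairwise opposed. Taking $K=\lfloor\epsilon^2/(4\gamma)\rfloor$ gives
$$\mathrm{Cost}^*(n,\gamma)\ge\big(\epsilon^2/(4\gamma)\big)^{D-1}.$$
If this $K$ is zero, the inequality is trivial. ∎

## C Proof of Lemma 2

Let $q:=4/\eta$. The three permutation gates are the cycle $j\mapsto j+1\bmod N$, its inverse, and the transposition $(0\ 1)$.

Every adjacent transposition is a conjugate of $(0\ 1)$ by a power of the cycle, and every transposition is a product of $O(N)$ adjacent ones. So any transposition has a gate word of length $O(N^2)$ that can be printed in $O(\log N)$ space.

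### C.1 The permutation code

Let $k\ge\log_2q$. Under a uniformly random $\mathbb F_2$-linear map $\mathbb F_{2^k}\to\mathbb F_q^{3qk}$, the image of a nonzero element has a binomial number of zero symbols, with mean $3k$. By Chernoff's bound, this number is at least $6k$ with probability at most $e^{-k}<2^{-k}$. Hence some such map gives every nonzero element at most a $2/q$ fraction of zero symbols. Take the lexicographically first one.

Read $x\in\{0,1\}^m$, where $m=k2^k/q$, as a polynomial of degree less than $2^k/q$ over $\mathbb F_{2^k}$. Evaluate it at every field element, and apply the chosen map to each value. This defines an $\mathbb F_2$-linear code $C(x)\in\mathbb F_q^L$ with $L=3qk2^k$. Every nonzero message has at most a fraction $1/q+2/q\le\eta$ of zero symbols.

Index a basis by $(j,b)\in[L]\times\mathbb F_q$, so that $N=qL=3q^3m$. Let $\Pi$ project onto the basis states with $b=0$. Let $z(i,0)$ be empty, and let $z(i,1)$ implement
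$$(j,b)\mapsto(j,\,b+C(e_i)_j),$$
where $e_i$ is the $i$th unit vector. This permutation is a product of disjoint transpositions. By linearity, for $x\ne y$,
$$\operatorname{tr}(\Pi_x\Pi_y)=\#\{j:C(x)_j=C(y)_j\}\le\eta L=\eta\operatorname{tr}\Pi.$$

Exhaustive search finds the inner map and an irreducible polynomial for $\mathbb F_{2^k}$ in $O_q(k^2)$ space. This gives condition 2 of Definition 1. Condition 3 follows from $N_k=3q^2k2^k$. ∎

### C.2 The unitary code

Write $\tau$ for the trace divided by the dimension. We use concentration of Haar measure (Meckes, 2019, Theorem 5.17) in the following form. There is an absolute $c_0>0$ such that, for $d\ge4$ and Haar-random $W\in U(d)$,
$$\Pr\big(|F(W)-\mathbb EF|\ge t\big)\le4\exp(-c_0dt^2/L^2)\tag{1}$$
for every complex-valued $F$ that is $L$-Lipschitz in the Frobenius norm.

Let $d_0\ge q$ be a sufficiently large power of two, depending only on $q$. Set
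$$d_j:=d_02^{\lceil j/2\rceil},\qquad d:=d_{2k},\qquad m:=4^k=(d/d_0)^2.$$
When a matrix is used in a larger dimension, it is repeated along the diagonal. This preserves products and $\tau$.

**1. Doubling the message.** We construct unitaries $A_x\in U(d_j)$, for $x\in\{0,1\}^{2^j}$, such that
$$|\tau(A_{x'}^\dagger A_x)|\le1/q\qquad(x\ne x').\tag{2}$$
For $j=0$, take $A_0=I$ and $A_1=W_0$, where $W_0$ is a traceless diagonal matrix of signs. Given level $j-1$, draw a Haar-random $W_j\in U(d_j)$ and put
$$A_{xy}:=A_yW_jA_x.$$
For $xy\ne x'y'$ we have
$$\tau(A_{x'y'}^\dagger A_{xy})=\tau(W_j^\dagger BW_jC),\qquad B:=A_{y'}^\dagger A_y,\quad C:=A_xA_{x'}^\dagger.$$

If $x=x'$, this equals $\tau(B)$. If $y=y'$, it equals $\tau(C)$. In both cases (2) is inherited from level $j-1$.

Otherwise its mean is $\tau(B)\tau(C)$, which has modulus at most $1/q^2\le1/(2q)$. It is also $(2/\sqrt{d_j})$-Lipschitz in $W_j$. Apply (1) with $t=1/(2q)$, use $d_j^2\ge d_0^22^j$, and sum over all pairs. The probability that (2) fails is at most
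$$4\cdot4^{2^j}\exp\!\big(-c_0d_0^22^j/(16q^2)\big).$$
For large $d_0$, this is less than $1$ for every $j\ge1$. Fix a $W_j$ for which (2) holds, and continue up to $j=2k$.

**2. From traces to overlaps.** Let $\Pi$ be a diagonal projector of rank $R=d/q$ on $\mathbb C^d$. Draw a Haar-random $V\in U(d)$ and put $Q:=V\Pi V^\dagger$.

By unitary invariance, $\mathbb E[Q\otimes Q]=\alpha I+\beta\,\mathrm{Swap}$. Taking traces against $I$ and $\mathrm{Swap}$ gives
$$\alpha d^2+\beta d=R^2,\qquad\alpha d+\beta d^2=R.$$
Thus $\alpha=\frac{R(Rd-1)}{d(d^2-1)}$ and $\beta=\frac{R(d-R)}{d(d^2-1)}$. Both are nonnegative, so the two equations imply $\alpha\le R^2/d^2$ and $\beta\le R/d^2$.

For $x\ne y$ in $\{0,1\}^m$, let $B:=A_y^\dagger A_x$ and $F(V):=\operatorname{tr}(QBQB^\dagger)/R$. By (2),
$$\mathbb EF=\frac{\alpha d+\beta|\operatorname{tr}B|^2}{R}\le\frac1q+\frac1{q^2}.$$
The function $F$ is $(4q/\sqrt d)$-Lipschitz. By (1), the probability that $F>3/q$ for some pair is at most
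$$4\cdot4^m\exp\!\big(-c_0d_0^2m/(16q^4)\big),$$
which is less than $1$ for large $d_0$. Fix a $V$ with $F\le3/q$ for all pairs. The unitaries $A_xV$ then satisfy condition 1 of Definition 1.

**3. One gate.** Since $\sum_{j=0}^{2k}d_j\le4d$, we may take $N=6d$ and define
$$G:=I_d\oplus V\oplus W_0\oplus\cdots\oplus W_{2k}\oplus I.$$
Call the first summand the *data space*, and extend $\Pi$ by zero outside it.

To apply $W_j$ to one block of $d_j$ data coordinates, swap that block with the slot of $W_j$, apply $G$, and swap back. This fixes the other data coordinates and preserves the data space. Doing so for each block applies $W_j$ along the whole diagonal of the data space. The same method applies $V$.

Unrolling the recursion shows that $A_xV$ is the following sequence of operations. First apply $V$. Then, for $i=1,\dots,m$, apply $W_0^{x_i}$, followed by $W_{1+\nu(i)}$ if $i<m$. Here $2^{\nu(i)}$ is the largest power of two dividing $i$.

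Let $z(i,x_i)$ implement the $i$th stage, including $V$ when $i=1$. This word has polynomial length and does not depend on the entries of $G$. It can be printed in $O(\log N)$ space. Finally, $N_{k+1}=2N_k$ and $m=N^2/(36d_0^2)$. ∎

## D Proof of Lemma 3

Encode a configuration as a string of length $S$, with the head position and control state marked in one cell. A *block* consists of a letter naming a transition $e$, followed by $S$ letters that spell two strings $c,c'$ on parallel tracks. The map $\mathrm{out}$ sends each transition letter to what that transition prints, and erases all other letters.

Let $H$ consist of the sequences of blocks such that:

1. the first $c$ is the initial configuration, and the last $c'$ is accepting;
2. in each block, $c'$ follows from $c$ by $e$;
3. each $c'$ equals the $c$ of the next block.

These words encode exactly the accepting runs within $S$ cells. A DFA with $O(S)$ states checks the block structure and the first two conditions.

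For the third condition, take a prime $p=O(S/\zeta)$ exceeding both $S/\zeta$ and the number of cell symbols. Draw $a\in\mathbb F_p$ uniformly at the start. Regard each track as a polynomial of degree less than $S$, and evaluate it at $a$ by Horner's rule. The automaton stores $a$, the two current values, and the value of the previous $c'$. It rejects permanently if a comparison fails.

This uses $O(Sp^4)$ states and accepts every word of $H$. If the third condition fails, the first unequal pair gives two distinct polynomials. They agree at $a$ with probability less than $S/p\le\zeta$. ∎

## E Proof of Theorem 2

**1. The automaton.** Choose $\eta$ as in Lemma 2 with $(1-\eta)/4\ge\gamma$. Take the code from part (a) for PFAs, or from part (b) for QFAs.

A fixed nondeterministic machine, started on $(k,m)$, prints exactly the words
$$u_x\bar u_y\qquad(x,y\in\{0,1\}^m)$$
in $\operatorname{polylog}N$ space. It guesses one bit at a time, and prints the reversed pieces by recomputing them letter by letter. Apply Lemma 3 to this machine with $\zeta=\eta$.

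With probability $\frac12$, our automaton runs the checker for $H$. Otherwise it starts in $\Pi/\operatorname{tr}\Pi$, applies the gates of $\mathrm{out}(w)$, and accepts on $\Pi$. This direct sum has $N+\operatorname{polylog}N$ states.

**2. Isolation.** If $\mathrm{out}(w)=u_x\bar u_y$, the second branch accepts with probability $\operatorname{tr}(\Pi_x\Pi_y)/\operatorname{tr}\Pi$. Therefore $f(w)=1$ when $w\in H$ and $x=y$.

On every other word, at least one branch accepts with probability at most $\eta$, so $f(w)\le(1+\eta)/2$. The cut-point $(3+\eta)/4$ is thus $\gamma$-isolated.

**3. Opposed histories.** For each $x$, choose a word of $H$ with output $u_x\bar u_x$. Split it as $h_xv_x$, with $\mathrm{out}(h_x)=u_x$ and $\mathrm{out}(v_x)=\bar u_x$. By Step 2,
$$h_xv_y\text{ is in the language}\iff x=y.\tag{3}$$
By Lemma 1, every DFA for the language has at least $2^m$ states.

**4. Two letters.** The alphabet $\Sigma$ does not depend on $k$. Fix a surjection $\{0,1\}^b\to\Sigma$. The binary automaton buffers bits, simulates a letter after each complete group of $b$ bits, and ignores an unfinished group.

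This multiplies the number of states by a constant. It preserves the set of acceptance probabilities, and it preserves (3) for the encoded words.

The automaton now has at most $CN_k$ states, for a constant $C$. Choose the largest $k$ with $CN_k\le n$. Then $N_k=\Omega(n)$, so $m=\Omega(D)$. In the probabilistic case, the automaton consists only of the cycle, the transposition, the checker and the buffer, and can be written down in polynomial time. ∎

## F Proof of Theorem 3

The upper bound is Lemma 1(b). For $2^{-20}<\gamma\le\gamma_0$, the lower bound follows from Theorem 2 at $\gamma_0$, after dividing $c$ by $20$. It remains to treat $\gamma\le2^{-20}$.

Take a streamed code with $\eta=\frac12$. Give the Hermitian $N\times N$ matrices the inner product $\langle X,Y\rangle:=\operatorname{tr}(XY)/\operatorname{tr}\Pi$, with norm $|\cdot|$. Then $|\Pi_x|=1$, and $|\Pi_x-\Pi_y|\ge1$ for $x\ne y$.

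**1. Nesting codewords.** Let the gates act on $X$ by conjugation. Add two letters, push and pop:
$$\uparrow\,:X\mapsto\Pi+X/5,\qquad\downarrow\,:X\mapsto5(X-\Pi).$$
The word $\uparrow u_x$ acts as $T_x(X):=\Pi_x+U_xXU_x^\dagger/5$, and the word $\bar u_y\downarrow$ acts as $T_y^{-1}$.

For sequences of messages $\mathbf x=(x_1,\dots,x_a)$ and $\mathbf y=(y_1,\dots,y_b)$, with $a,b\ge0$, consider the word
$$(\uparrow u_{x_1})\cdots(\uparrow u_{x_a})\,(\bar u_{y_b}\downarrow)\cdots(\bar u_{y_1}\downarrow).\tag{4}$$
Let $X_{\rm fin}$ be the image of $0$ under this word. We claim that
$$X_{\rm fin}=0\ \text{ if }\mathbf x=\mathbf y,\qquad|X_{\rm fin}|\ge\tfrac12\ \text{ otherwise}.\tag{5}$$

Whenever $x_a=y_b$, the two middle factors cancel. This proves the first case. In the second case we may therefore assume that $x_a\ne y_b$, or that exactly one sequence is empty.

Put $X(\mathbf x):=T_{x_a}\circ\cdots\circ T_{x_1}(0)$. Each $T_y^{-1}$ multiplies distances by $5$, so
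$$|X_{\rm fin}|=5^b\,|X(\mathbf x)-X(\mathbf y)|.$$
For nonempty $\mathbf x$ we have $|X(\mathbf x)-\Pi_{x_a}|\le\sum_{i\ge1}5^{-i}=\frac14$, and likewise for $\mathbf y$. The distance on the right is thus at least $\frac12$ when $x_a\ne y_b$, and at least $\frac34$ when one sequence is empty. This proves (5).

**2. Making the norm linear.** Track the triple $(t,X,r)$, where $t=1$ and $r=|X|^2$. Gates fix $t$ and $r$. Push and pop act linearly:
$$\begin{aligned}
\uparrow\,&:(t,X,r)\mapsto\big(t,\ \ t\Pi+\tfrac15X,\ \ t+\tfrac25\langle\Pi,X\rangle+\tfrac1{25}r\big),\\
\downarrow\,&:(t,X,r)\mapsto\big(t,\ \ 5X-5t\Pi,\ \ 25t-50\langle\Pi,X\rangle+25r\big).
\end{aligned}$$

Store the triple as the block-diagonal matrix $t\oplus Y\oplus r$ on $\mathbb C^{N+2}$, where $Y:=X/\operatorname{tr}\Pi$. Then $\langle\Pi,X\rangle=\operatorname{tr}(\Pi Y)$. Consider the six maps that send $t\oplus Y\oplus r$ to
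$$t\oplus0\oplus0,\qquad0\oplus\tfrac{t\Pi}{\operatorname{tr}\Pi}\oplus0,\qquad0\oplus Y\oplus0,$$
$$0\oplus0\oplus t,\qquad0\oplus0\oplus\operatorname{tr}(\Pi Y),\qquad0\oplus0\oplus r.$$
Each is completely positive and trace-nonincreasing, and each preserves diagonal matrices. Both push and pop are combinations $\sum_ic_i\mathcal E_i$ of these maps with $\sum_i|c_i|\le111$.

**3. Simulation.** Let $\kappa:=2^{-7}$. Use two copies of $\mathbb C^{N+2}$, labeled $+$ and $-$, together with an absorbing sink. Start in the $t$-coordinate of the $+$ copy. Gates act on the middle block of each copy.

On a push or pop, choose term $i$ with probability $\kappa|c_i|$. Apply $\mathcal E_i$, and switch copies if $c_i<0$. Send all remaining probability to the sink. This is a channel, and it is stochastic in the diagonal case.

By induction, after a total of $j$ pushes and pops, the $+$ component minus the $-$ component equals $\kappa^j$ times the stored triple. The gates cause no loss.

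Accept with probability $\frac12\pm\frac18$ from the $t$-coordinate of the $\pm$ copy, with probability $\frac12\mp\frac12$ from its $r$-coordinate, and with probability $\frac12$ elsewhere. These fractional weights are realized by one extra bit, redrawn after each letter. They are constant on each block, so drawing the bit does not disturb the state. On the word (4), this branch accepts with probability
$$\tfrac12+\tfrac18\kappa^{a+b}\big(1-4|X_{\rm fin}|^2\big).\tag{6}$$

**4. Isolation on all words.** A nondeterministic machine prints exactly the words (4) in $\operatorname{polylog}N$ space. It does not need to count $a$ or $b$. Apply Lemma 3 with $\zeta=\frac14$. With equal probabilities, run either the checker on $w$ or the branch of Step 3 on $\mathrm{out}(w)$.

If $w\notin H$, then $f(w)\le\frac58$. By (5) and (6), we therefore have
$$f(w)=\tfrac34+\tfrac1{16}\kappa^{2a}\quad\text{if }w\in H\text{ and }\mathbf x=\mathbf y\text{ has length }a,$$
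and $f(w)\le\frac34$ on every other word.

For an integer $\ell\ge1$, take the cut-point
$$\lambda_\ell:=\tfrac34+\tfrac1{32}\kappa^{2\ell}.$$
Matched words of $H$ with $a\le\ell$ exceed it by at least $\kappa^{2\ell}/32$. All other words fall below it by at least
$$\tfrac1{32}\kappa^{2\ell}-\tfrac1{16}\kappa^{2\ell+2}\ge\tfrac1{64}\kappa^{2\ell}.$$
So $\lambda_\ell$ is $2^{-14\ell-6}$-isolated. The automaton itself does not depend on $\ell$.

**5. Counting.** For each sequence $\mathbf x$ of length $\ell$, choose a word of $H$ whose output is (4) with $\mathbf y=\mathbf x$. Split it as $h_{\mathbf x}v_{\mathbf x}$, immediately after $u_{x_\ell}$ is printed. Then
$$h_{\mathbf x}v_{\mathbf y}\text{ is in the language of }\lambda_\ell\iff\mathbf x=\mathbf y.\tag{7}$$
This gives $2^{m\ell}$ pairwise opposed histories.

Choose $\ell=\lfloor(\log_2(1/\gamma)-6)/14\rfloor\ge1$. Then $\lambda_\ell$ is $\gamma$-isolated, and $\log_2(1/\gamma)<14\ell+20\le34\ell$. Every DFA for the language therefore has at least $(1/\gamma)^{m/34}$ states.

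The automaton has $O(N)$ states. Step 4 of Appendix E converts it to a binary automaton with at most $n$ states and $m=\Omega(D)$. In the probabilistic case it is again explicit. ∎

## G Proof of Corollaries 1 and 2

### G.1 Proof of Corollary 1

The automaton of Appendix E accepts members with probability $1$, and nonmembers with probability at most $s:=(1+\eta)/2$. Modify it to reject at the start with probability $s/(1+s)$. Both errors are then at most $s/(1+s)$, which tends to $\frac13$ as $\eta\to0$. Together with Lemma 1(b), this proves the first claim.

For the second claim, choose $\eta\le\varepsilon$. Run the two branches of Appendix E simultaneously, on a tensor product, and accept only if both accept. Members are accepted with probability $1$, and nonmembers with probability at most $\eta$. There are $N\operatorname{polylog}N$ states, and (3) still holds. Hence $m\ge D/\operatorname{polylog}n$. ∎

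### G.2 Proof of Corollary 2

The claim about regret is Lemma 1(a). For nondeterministic automata we use the fooling-set argument (Birget, 1992). Fix an accepting run on each word $h_xv_x$. If the runs for $x\ne y$ were in the same state at the split, then $h_xv_y$ would be accepted. This contradicts (3), and the same argument applies to (7). ∎

## H Proof of Proposition 1

We use two published facts. Every compact Lie group has a finite subgroup that meets all its connected components (Hofmann and Morris, 2013, Chapter 6). For $n\ge71$, every finite subgroup of $GL_n(\mathbb C)$ has an abelian subgroup of index at most $(n+1)!$ (Collins, 2007).

The closure $\mathcal G$ of the monoid generated by the letter unitaries is a compact subgroup of $U(n)$. Let $f(U)$ be the acceptance probability after applying $U$. By continuity, $|f(U)-\lambda|\ge\gamma$ on all of $\mathcal G$.

Write $U\sim V$ if $f(BU)$ and $f(BV)$ lie on the same side of $\lambda$ for every $B\in\mathcal G$. The number of equivalence classes bounds the size of the minimal DFA.

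Elements of one connected component are equivalent, so a finite subgroup $\mathcal F$ meets every class. Also $|f(BU)-f(BV)|\le2\|U-V\|$ in the operator norm, so $\|U-V\|<\gamma$ implies $U\sim V$.

Take an abelian subgroup of $\mathcal F$ of index at most $(n+1)!$, and diagonalize it. Divide the unit circle into $\lceil2\pi/\gamma\rceil\le7/\gamma$ equal arcs. If two elements of the subgroup have corresponding diagonal entries in the same arcs, their distance is less than $\gamma$. Multiplication by a unitary preserves distances, so each coset meets at most $(7/\gamma)^n$ classes. Summing over the cosets gives the bound. ∎
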